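# ON THE ALGORITHMIC VALUE OF LINEAR CHARACTERIZATIONS OF COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

We ask which linear descriptions of a polytope yield an algorithm when no method of finding violated inequalities comes with them. We consider covering problems, that is, zero-one problems whose feasible sets are closed upwards. Suppose that there are $n$ variables, and that the polytope is described by their bounds and by inequalities of pitch at most $k$, with arbitrary coefficients. Then, given only $k$ and a membership oracle, one can optimize in $2^{O(\sqrt{kn}\,\log(2n/k))}$ steps, up to a polynomial factor. The bound still holds if further covering inequalities, of any pitch and of polynomial size, are supplied by a generator. Thus pitch $o(n)$ implies subexponential time. In the oracle model this range is best possible: pitch $\epsilon n$ can require $2^{\Omega(n)}$ queries.

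Key Words: Combinatorial optimization, covering problems, facial descriptions, pitch, generators of violated inequalities, subexponential algorithms.

## 1. INTRODUCTION

Karp and Papadimitriou [13] proved two theorems about the polytope of a combinatorial optimization problem. If the inequalities of a small description can be *recognized* in nondeterministic polynomial time, then the problem is in *co-NP*. If violated inequalities can be *generated* in polynomial time, then the problem is in *P*; see also [11]. They remarked that a description does not directly give an algorithm, since it may have exponentially many members.

This leaves a question between the two theorems. Are there inequalities whose form alone guarantees a nontrivial algorithm, provided that they complete the description? Put differently, which inequalities can a generator afford to miss?

We answer the question for covering problems, at the level of exponential versus subexponential time. The relevant parameter is the *pitch* of Bienstock and Zuckerberg [4]. An inequality $a\cdot x\ge b$ with $a\ge0$ has pitch at most $k$ if any $k$ of its positive coefficients add up to at least $b$. For fixed $k$, the valid inequalities of pitch at most $k$ are easy to recognize. They are not easy to generate: this is NP-hard already for $k=1$ and a single knapsack constraint [14].

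Our main result is that the mere existence of a complete description of pitch $o(n)$ gives an algorithm with running time $2^{o(n)}$. The algorithm needs a bound on the pitch and a test for feasibility, and is told nothing else about the description. It also works when the inequalities of small pitch only fill the gaps left by an incomplete generator. Consequently, for a covering problem that needs exponential time, every polynomial-time generator of covering inequalities of polynomial size must miss some whose pitch is linear in $n$.

Earlier work on pitch starts from an explicit presentation of the feasible set. Bienstock and Zuckerberg [4] and Mastrolilli [16] construct relaxations that imply all inequalities of bounded pitch when the covering constraints are listed. Fiorini, Huynh and Weltge [7] obtain one of size $2n\sigma^k$ from a monotone formula of size $\sigma$. However, a set recognizable in polynomial time need not have a short monotone formula [18], and $\sigma^k$ is exponential once $k$ reaches $n/\log\sigma$. In the oracle model, Benchetrit et al. [3] optimize with $O(n^k)$ queries over sets of *notch* $k$. For a covering problem this means that every set of $k$ elements is feasible, which is much stronger than pitch $k$.

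Pitch 1 corresponds to the ideal clutters of Lehman [15], whose oracle model is discussed in [1]. That case has a duality of its own, since the blocker of an ideal clutter is ideal. Our concern is the range $k\ge2$, where this duality is lost. For example, the sets with at least two elements have a description of pitch 2, whereas their blocker needs pitch $n-1$.

A second, simpler result shows that the threshold $o(n)$ cannot be raised for oracle algorithms, even if they may query a facial description as well.

## 2. COVERING PROBLEMS AND FACIAL DESCRIPTIONS

We identify the subsets of a finite set $E$ with their 0-1 vectors. We write $x(T)=\sum_{e\in T}x_e$, and denote the support of $x$ by $\operatorname{supp}x$ and the convex hull by CH. Let $B(a,b)=\sum_{i\le b}\binom ai$.

**Definition 1** A *zero-one combinatorial optimization problem* (c.o.p.) $C$ assigns to each input $z$ a set $S(z)\subseteq\{0,1\}^{n(z)}$, where $n(z)$ and membership in $S(z)$ can be computed in polynomial time. Its *decision problem* $D(C)$ asks, given $z$, an integer vector $c$ and an integer $\beta$, whether some $x\in S(z)$ has $c\cdot x\ge\beta$. We call $C$ a *covering problem* if each $S(z)$ is nonempty and closed under taking supersets.

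As in [13], a *facial description* of $C$ is a set of triples $\langle z,f,g\rangle$, with $f,g$ integral, such that the inequalities $f\cdot x\le g$ define $CH(S(z))$. It is *small* if its numbers have polynomially many digits.

From now on $S\subseteq\{0,1\}^E$ is nonempty and closed under taking supersets.

**Definition 2** A *covering inequality* has the form $a\cdot x\ge b$ with $a\ge0$ and $b>0$. It has *pitch at most $k$* if $a(T)\ge b$ for every $T\subseteq\operatorname{supp}a$ with $|T|=k$. The pitch of a vector $h\ge0$ is that of $h\cdot x\ge1$.

An integer covering inequality with $b\le k$ has pitch at most $k$, but the definition puts no bound on the coefficients.

**Definition 3** A *relaxation* of $S$ is a polytope $R$ defined by $0\le x\le1$ and a finite, possibly empty, system of covering inequalities valid for $S$. A *generator* for $R$, given a rational point, either reports that it lies in $R$ or returns a defining inequality that it violates. We call $R$ *$k$-complete* if $CH(S)$ is obtained by adding to $R$ finitely many covering inequalities of pitch at most $k$.

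For $I\subseteq Z\subseteq E$ we define the *minor*
$$S(I,Z)=\{T\subseteq E-Z : T\cup I\in S\}.$$
Its convex hull is the face of $CH(S)$ on which $x$ agrees with $I$ on $Z$. Let $R(I,Z)$ be obtained from $R$ by the same substitution. Substitution does not increase pitch. Hence, if $R$ is $k$-complete and the minor is nonempty, then $R(I,Z)$ is $k$-complete for the minor. The membership test and the generator carry over as well.

The valid covering inequalities, scaled to have right-hand side 1, form the *blocking polyhedron*
$$K=\{h\ge0 : h\cdot v\ge1\text{ for all }v\in S\}.$$
We use two standard facts [9]. First, a point $x\in[0,1]^E$ lies in $CH(S)$ if and only if $h\cdot x\ge1$ for all $h\in K$. Second, let $H$ be a finite set of nonnegative vectors with
$$CH(S)+\mathbb R_+^E=\{x\ge0 : h\cdot x\ge1\text{ for all }h\in H\}.$$
Then every vertex of $K$ belongs to $H$.

**Lemma 1** Let $R$ be $k$-complete. If $h$ is a vertex of $K$ and $h\cdot y<1$ for some $y\in R$, then $h$ has pitch at most $k$.

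**Proof** Take the description of $CH(S)$ given by Definition 3. A point $x\ge0$ lies in $CH(S)+\mathbb R_+^E$ if and only if the vector with entries $\min(x_e,1)$ lies in $CH(S)$. This holds if and only if
$$\sum_{e\notin T}a_ex_e\ge b-a(T)\qquad(1)$$
for every covering inequality $a\cdot x\ge b$ of the description and every $T\subseteq E$. So $h\cdot x\ge1$ is a multiple of some inequality (1) with positive right-hand side. If $a\cdot x\ge b$ were one of the inequalities defining $R$, then (1) would hold at $y$. Therefore $a\cdot x\ge b$ has pitch at most $k$, and so has (1). □

Once its support is known, an inequality of small pitch can be found by linear programming. For $W\subseteq E$, let $P(W)$ be the set of $h\ge0$ with $\operatorname{supp}h\subseteq W$ such that $h(T)\ge1$ for every $T\subseteq W$ of either of the following kinds:

(i) $|T|=k$;

(ii) $|T|<k$ and $T\cup(E-W)\in S$.

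This system can be written down with at most $B(|E|,k)$ membership queries.

**Lemma 2** Every $h\in P(W)$ lies in $K$ and has pitch at most $k$. Conversely, every $h\in K$ of pitch at most $k$ lies in $P(\operatorname{supp}h)$.

**Proof** Let $h\in P(W)$. The bound on the pitch follows from (i). For $v\in S$, the set $v\cap W$ either contains a set of kind (i) or is of kind (ii), so $h\cdot v\ge1$. For the converse, the constraints (i) restate the pitch, and each constraint (ii) is one of those defining $K$. □

## 3. THE COMPUTATIONAL COMPLEXITY OF DESCRIPTIONS OF SMALL PITCH

We can now state the main result.

**Theorem 1** Let $1\le k\le n=|E|$. Suppose that we are given $k$, a membership oracle for $S$, and a generator for a $k$-complete relaxation $R$ whose inequalities have $n^{O(1)}$ bits. Then any rational linear function $c$ can be minimized over $S$, deterministically, in
$$2^{O(\sqrt{kn}\,\log(2n/k))}$$
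steps, plus time polynomial in the length of $c$. Each call of the oracle or the generator counts as one step, and has an argument of $n^{O(1)}$ bits.

Taking $R=[0,1]^E$, we need no generator at all.

**Corollary 1** Let $C$ be a covering problem, and let $k(n)=o(n)$ be computable in time polynomial in $n$. Suppose that each $CH(S(z))$ is described by $0\le x\le1$ and covering inequalities of pitch at most $k(n(z))$. Then $D(C)$ can be solved in time $2^{o(n(z))}$ times a polynomial in the input length. If $k$ is constant, the exponent is $O(\sqrt{n(z)}\,\log n(z))$. □

**Corollary 2** Let $C$ be a covering problem such that, for some $\delta>0$, $D(C)$ cannot be solved in time $2^{\delta n(z)}$ times a polynomial in the input length. Let $R(z)$ be relaxations with inequalities of $n(z)^{O(1)}$ bits and a polynomial-time generator. Then there is an $\epsilon>0$ such that, for infinitely many $z$, $R(z)$ is not $\lceil\epsilon n(z)\rceil$-complete.

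**Proof** For $k=\lceil\epsilon n\rceil$ and $n\ge1/\epsilon$, the exponent in Theorem 1 is $O(\sqrt\epsilon\,\log(2/\epsilon))\,n$. This is less than $\delta n$ for small $\epsilon$. Inputs with $n<1/\epsilon$, and finitely many exceptional inputs, can be solved by enumeration. □

**Example** Under the Exponential Time Hypothesis, the weighted dominating set and feedback vertex set problems satisfy the assumption of Corollary 2 [5, Chapter 14].

The rest of this section proves Theorem 1. Call a rational vector or inequality *short* if it has $n^{O(1)}$ bits. We use the following results, in dimension at most $n$. The first two are from [11, Sections 6.4 and 6.5], and the third is from [8].

(A) Suppose that a pointed polyhedron is defined by short inequalities, and that a separation routine for it returns short inequalities. Let a short objective be bounded on it. Then $n^{O(1)}$ steps and calls of the routine, at short points, suffice to find an optimal vertex or to show that the polyhedron is empty.

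(B) Suppose that a polytope has short vertices and that we can optimize over it. Let $x$ be a short point. Then $n^{O(1)}$ steps and optimizations suffice either to write $x$ as a convex combination of at most $n+1$ vertices, or to find a valid inequality violated by $x$. The length of this inequality is bounded by a polynomial that does not depend on $x$.

(C) Any rational objective can be replaced, in polynomial time, by one with entries of $O(n^3)$ bits that orders the 0-1 vectors in the same way.

Put $s=\lceil\sqrt{kn}\,\rceil$, so that $s\ge k$. The algorithm is recursive, and $n$, $k$ and $s$ stay fixed throughout. A call receives a minor and an objective. We again write $S,E,R,K$ for the objects belonging to this minor, and put $m=|E|$.

The call first applies (C) to its objective, so the lengths of numbers do not grow from one level of the recursion to the next. If $m\le2s$ it enumerates $S$. If $E\notin S$ it reports that $S$ is empty, and if $\emptyset\in S$ then $S$ is the whole cube. We assume that none of these cases occurs.

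Call a routine *cheap* if it makes at most $n^{O(1)}B(s,2k)$ recursive calls, each on a minor with $m-s$ elements, and takes $B(n,2s)^{O(1)}$ further steps. A routine that runs a cheap one $n^{O(1)}$ times is still cheap. By (A), it suffices to construct a cheap separation routine for $CH(S)$.

The plan is as follows. Inequalities with small support are enumerated. Any other inequality of small pitch has many large coefficients, and in its vicinity we can search $K$ by recursion. The difficulty is to reach a violated inequality without ever passing through one of small support.

Let $Q$ be the set of $x\in R$ such that, for every $W\subseteq E$ with $|W|=2s$, the restriction of $x$ to $W$ lies in the convex hull of the minor $S(E-W,E-W)$. Then $S\subseteq Q$, and $Q$ is defined by short inequalities. Listing these minors and applying (B) to each, we can separate over $Q$ in $B(n,2s)^{O(1)}$ steps, without recursion.

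Call a vector *heavy* if at least $s$ of its entries are at least $1/k$.

**Lemma 3** If $h\in K$ has pitch at most $k$, and $h\cdot y<1$ for some $y\in Q$, then $h$ is heavy.

**Proof** If $\operatorname{supp}h\subseteq W$ with $|W|=2s$, then $h\cdot x\ge1$ is valid for $S(E-W,E-W)$, and hence for $Q$. So $h$ has more than $2s$ positive entries. By the bound on the pitch, fewer than $k\le s$ of them are below $1/k$. □

The next lemma halves the distance to the optimum by searching near the current solution. This resembles primal separation [6] and the local linear oracle of [10]. Here, however, the point found must also be converted into one from which the search can continue.

**Lemma 4** Given a short $y\in Q$ and a short heavy $h\in K$ with $h\cdot y\le1$, a cheap routine finds a heavy vector that minimizes $g\cdot y$ over $g\in K$. This vector is either $h$ or a vertex of some $P(W)$.

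**Proof** Let $h^*$ be a minimizer and put $\mu=h^*\cdot y$. Choose a set $U$ of $s$ elements with $h_e\ge1/k$, and let
$$K_U=\{g\in K : g_e\ge 1/(2k)\text{ for all }e\in U\}.$$
Separation over $K_U$ is cheap. We first check that $g\ge0$ and that the bounds on $U$ hold. If they do, every $v\in S$ with $|v\cap U|\ge2k$ satisfies $g\cdot v\ge1$. The remaining $v$ are examined by minimizing $g$ recursively over the minors $S(T,U)$ with $|T|<2k$.

Use (A) to find a vertex $g$ of $K_U$ that minimizes $g\cdot y$. Since $(h+h^*)/2\in K_U$,
$$g\cdot y-\mu\le\tfrac12\,(h\cdot y-\mu).\qquad(2)$$
If $g\cdot y=h\cdot y$, then (2) shows that $h$ is optimal, and we stop. Otherwise $g\cdot y<1$. The vector $g$ need not have small pitch, and we replace it in three steps.

*(a) Find $m$ linearly independent constraints of $K_U$ that are tight at $g$.* Suppose that we have fewer. Take a short $d\ne0$ orthogonal to those found. Take $\eta=2^{-n^{O(1)}}$ so small that every constraint that is slack at $g$ holds at both points $g\pm\eta d$. Since $g$ is a vertex, one of these two points is outside $K_U$. Separation then returns a tight constraint that is not orthogonal to $d$.

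At most $s$ of the $m$ constraints are the bounds on $U$. The others are constraints of $K$. Set to equality, they define an affine space $A$ of dimension at most $s$, and $K\cap A$ is a face of $K$ containing $g$. Since $y\ge0$, this face has a vertex $h'$ with $h'\cdot y\le g\cdot y<1$. By Lemma 1, $h'$ has pitch at most $k$.

*(b) List the possible supports of $h'$.* For each $Y\subseteq E$ with $|Y|\le s$, let $A_Y$ consist of the points of $A$ that vanish on $Y$. Let $W_Y$ be the set of coordinates that are not identically zero on $A_Y$.

One of the sets $W_Y$ equals $\operatorname{supp}h'$. To see this, impose on $A$, one at a time, the conditions that the coordinates outside $\operatorname{supp}h'$ vanish. The space always contains $h'$, and each condition that changes it lowers its dimension. So at most $s$ conditions change it, and we take their coordinates as $Y$.

*(c) Minimize the objective $y$ over each nonempty $P(W_Y)$,* and let $h''$ be the best vertex found. By Lemma 2, $h''$ lies in $K$, has pitch at most $k$, and satisfies
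$$h''\cdot y\le h'\cdot y\le g\cdot y<1.$$
By Lemma 3, $h''$ is heavy. Steps (b) and (c) use no recursion and take $B(n,2s)^{O(1)}$ steps.

Now repeat with $h''$ in place of $h$. By (2), each round at least halves $h\cdot y-\mu$, which is at most 1 initially. The vertices of $K$ and of the $P(W)$ solve 0-1 systems, so they are short, with a bound independent of the round. A nonzero value of $h\cdot y-\mu$ is therefore at least $2^{-n^{O(1)}}$, and the routine stops within $n^{O(1)}$ rounds. □

Lemma 4 needs a starting vector that is violated or tight at $y$. We next carry such a vector from one point to another by the discrete Newton method. The analysis of its convergence is that of Radzik [17].

**Lemma 5** Let $x_0,x\in Q$ be short, and let $h\in K$ be short and heavy with $h\cdot x_0<1$. A cheap routine finds either a vector of $K$ whose inequality is violated by $x$, or a point of $CH(S)$ on the segment from $x_0$ to $x$.

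**Proof** Write $y(t)=x_0+t(x-x_0)$, which lies in $Q$ for $0\le t\le1$, and put $t_0=0$. At stage $j$ we apply Lemma 4 at $y(t_j)$. We start from $h$ if $j=0$, and from $h_{j-1}$ otherwise. Let $h_j$ be the resulting minimizer, and put
$$\phi_j=1-h_j\cdot y(t_j)\ge0,\qquad \sigma_j=h_j\cdot(x-x_0).$$

If $\phi_j=0$, then $y(t_j)\in CH(S)$ and we return this point. If $h_j\cdot x<1$, we return $h_j$. Otherwise $\sigma_j>0$, and $t_{j+1}=t_j+\phi_j/\sigma_j$ is at most 1. Since $h_j\cdot y(t_{j+1})=1$, the next stage can start from $h_j$. The point $y(t_{j+1})$ is determined by $h_j$, $x_0$ and $x$, so all numbers are short, uniformly in $j$.

Suppose that stage $j+1$ is not the last. The optimality of $h_j$ gives $h_{j+1}\cdot y(t_j)\ge1-\phi_j$, which is the same as
$$\frac{\phi_{j+1}}{\phi_j}+\frac{\sigma_{j+1}}{\sigma_j}\le1 .$$
Hence $\phi_{j+1}\sigma_{j+1}\le\phi_j\sigma_j/4$. These products are short positive rationals, so there are $n^{O(1)}$ stages. □

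It remains to supply the points $x_0$. We obtain them from a disjunctive relaxation in the sense of Balas [2].

**Lemma 6** There is a cheap separation routine for $CH(S)$.

**Proof** Fix $Z\subseteq E$ with $|Z|=s$, and let $Q'$ be the convex hull of the points of $Q$ that are integral on $Z$. Then $CH(S)\subseteq Q'\subseteq Q$. We can optimize over $Q'$ without recursion, by applying (A) to $2^s$ faces of $Q$.

Given a short point $x$, apply (B) to $Q'$. If we obtain a violated inequality, we return it. Otherwise we obtain
$$x=\sum_i\lambda_ix_i,\qquad\lambda_i>0,\qquad\sum_i\lambda_i=1,$$
with at most $n+1$ short points $x_i\in Q$, each integral on $Z$.

Fix $i$. Let $I$ be the set of elements of $Z$ at which $x_i$ equals 1, and let $x_i'$ be the restriction of $x_i$ to $E-Z$. The definition of $Q$, applied to a set $W\supseteq Z$, shows that the minor $S(I,Z)$ is nonempty. Let $K'$ be its blocking polyhedron. Separation over $K'$ takes one recursive call, so by (A) we can minimize $g\cdot x_i'$ over $g\in K'$.

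If $K'$ is empty, or the minimum is at least 1, then $x_i\in CH(S)$. In this case put $y_i=x_i$.

Otherwise we have a vertex $h'$ of $K'$ with $h'\cdot x_i'<1$. Since $x_i'\in R(I,Z)$, Lemma 1 shows that $h'$ has pitch at most $k$. Extend $h'$ to a vector $h$ by putting 1 on $Z-I$ and 0 on $I$. Then $h\in K$, because each $v\in S$ either meets $Z-I$ or has $v-Z\in S(I,Z)$. Also $h$ has pitch at most $k$, and $h\cdot x_i<1$. By Lemma 3, $h$ is heavy. Apply Lemma 5 to $x_i$, $x$ and $h$. If it finds an inequality violated by $x$, we return that inequality. If not, let $y_i$ be the point of $CH(S)$ that it finds.

Suppose that no inequality is returned for any $i$. Then we have points
$$y_i=x+\theta_i(x_i-x)\in CH(S),\qquad 0\le\theta_i\le1 .$$
If some $\theta_i$ is zero, then $x=y_i$. If none is, then
$$\sum_i\frac{\lambda_i}{\theta_i}\,(y_i-x)=\sum_i\lambda_i(x_i-x)=0,$$
so $x$ is a convex combination of the $y_i$. In both cases we correctly report that $x\in CH(S)$.

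Every inequality returned comes from (B), from a vertex of some $P(W)$, or from a vertex of some $K'$. It is therefore short, with a bound independent of $x$. □

We can now count the steps. By Lemma 6 and (A), each call makes at most $n^{O(1)}B(s,2k)$ recursive calls. Since $(2n/k)^k\ge n$, this number is $2^{O(k\log(2n/k))}$. The recursion has depth at most $n/s\le\sqrt{n/k}$, so the total number of calls is $2^{O(\sqrt{kn}\log(2n/k))}$. Apart from its recursive calls, each call takes
$$B(n,2s)^{O(1)}=2^{O(s\log(2n/s))}=2^{O(\sqrt{kn}\,\log(2n/k))}$$
steps. This proves Theorem 1. □

## 4. THE COMPUTATIONAL COMPLEXITY OF DESCRIPTIONS OF LARGE PITCH

We now show that some restriction on the pitch is necessary. The construction hides one exceptional set in a uniform family, a familiar device from matroid oracle bounds [12].

**Theorem 2** Let $2\le k\le n$. There is a family of sets $S\subseteq\{0,1\}^n$, closed under taking supersets, with the following properties.

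(i) Every covering inequality valid for $S$ has pitch at most $k$.

(ii) Each $CH(S)$ has a description $F$ by $3n$ integer inequalities whose coefficients have $O(n)$ bits.

(iii) Suppose that an algorithm, using membership queries to $S$ and to $F$, finds a smallest member of $S$ with probability at least $2/3$. Then it makes at least $\frac23\binom n{k-1}-1$ queries in the worst case.

**Proof** Let $E=\{1,\dots,n\}$. For $W\subseteq E$ with $|W|=k-1$, let $S_W$ consist of $W$ and all sets with at least $k$ elements. Every set of $k$ elements is feasible, which gives (i).

We claim that $CH(S_W)$ is defined by $0\le x\le1$ and
$$x(E)+x_e\ge k\quad(e\in W),\qquad x(E)-x_e\ge k-1\quad(e\notin W).\qquad(3)$$
These inequalities are valid. Conversely, let $x$ satisfy them, and put $\lambda=k-x(E)$. The polytope $\{y\in[0,1]^E : y(E)\ge k\}$ has integral vertices, so it is contained in $CH(S_W)$. This settles the case $\lambda\le0$. If $\lambda>0$, then (3) gives $x_e\ge\lambda$ on $W$ and $x_e\le1-\lambda$ elsewhere. So either $\lambda=1$ and $x=W$, or the point $(x-\lambda W)/(1-\lambda)$ lies in the cube and has coordinate sum $k$. The claim follows.

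Let $F_W$ consist of these $3n$ inequalities, each multiplied by $N_W=\sum_{e\in W}2^e$. This gives (ii). The coefficients of each member of $F_W$ have greatest common divisor $N_W$, and this number determines $W$.

Every query therefore has the same answer for all choices of $W$ but at most one. Fix the random bits of an algorithm that makes at most $q$ queries. Follow the computation in which every query gets its common answer. This computation is the true one for all but at most $q$ sets $W$, and its output is correct for at most one. Averaging over $W$ and the random bits, we get $q+1\ge\frac23\binom n{k-1}$. □

For $k=\lceil\epsilon n\rceil$ with fixed $0<\epsilon\le1/2$, the bound is $2^{\Omega(n)}$. Thus $o(n)$ is exactly the range of pitch in which oracle algorithms can be subexponential.

The same example has a consequence without oracles. Recall that *UP* is the class of languages in *NP* whose members have unique certificates.

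**Claim 1** Every language in *UP* ∩ *co-UP* reduces in polynomial time to $D(C)$, for some covering problem $C$ with a small facial description in *P*.

**Proof** For such a language there is a polynomial-time predicate that accepts, for each $z$, exactly one string $w\in\{0,1\}^r$. Here $r$ is a polynomial in $|z|$, and $w_1=1$ if and only if $z$ is in the language. Put $n=2r$, $k=r+1$ and $W=\{2i-w_i : 1\le i\le r\}$.

Let $S(z)=S_W$, with the description $F_W$. Both are recognizable in polynomial time. For a set of $r$ elements, we decode a candidate $w$ from the set and test it. For an inequality, we decode it from the greatest common divisor of the coefficients. The minimum of $2x(E)+x_2$ over $S(z)$ is $2r$ if $z$ is in the language, and $2r+1$ otherwise. □

So a facial description in *P* does not by itself give a polynomial algorithm, unless *P* = *UP* ∩ *co-UP*. This argument uses the freedom, allowed in [13], to scale the inequalities of a description.

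We close with what has not been proved. Theorem 1 applies to sets closed under supersets and, by complementing the variables, to sets closed under subsets. It does not cover general zero-one problems. Also, the two theorems locate the threshold for subexponential time, but they do not determine the complexity below it: the exponent lies between the orders $k\log(n/k)$ and $\sqrt{kn}\,\log(2n/k)$ for $2\le k\le n/2$. In particular, we do not know whether a complete description of fixed pitch $k\ge2$ always yields a polynomial algorithm.
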